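# Constraint-Wise Adaptive Penalties Give ADMM Polynomial Iteration Complexity on Strictly Feasible Convex Problems with Separable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adapting the penalty speeds up the Alternating Direction Method of Multipliers (ADMM) in practice, but the known worst-case bounds grow polynomially with $1/\varepsilon$ or with a condition number. We show that one adaptive penalty per constraint removes both dependences. Consider $\min_x f(x)+\sum_{i=1}^m g_i((Fx)_i)$, with closed convex $f,g_i$, solvable subproblems, and an arbitrary matrix $F$. Assume strict primal and dual feasibility, and let a known number $R$ bound the sizes involved and the inverse feasibility margin. We give an explicit penalty rule under which the classical ADMM updates yield an $\varepsilon$-accurate weighted average in $O(m\log^2(mR/\varepsilon))$ iterations. Accuracy is the objective gap, with constraints measured by an exact penalty. No smoothness, strong convexity, rank condition, or error bound is needed. As a consequence, a restarted linearized ADMM finds approximate critical points of lower-bounded problems with a smooth loss and a composite capped-$\ell_1$, SCAD, MCP, or log-sum penalty in $\tilde O(m\varepsilon^{-2})$ iterations, whatever the conditioning of $F$.

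**Key words:** alternating direction method of multipliers; adaptive penalty; polynomial iteration complexity; non-convex composite regularization

## 1 Introduction

Our starting point is the compositely regularized problem

$$\min_{x\in\mathbb R^d}\ l(x)+r(Fx), \tag{1}$$

where $l$ is a smooth loss, $r$ is a possibly non-convex sparsity penalty, and $F\in\mathbb R^{m\times d}$. Qiao et al. [1] proved that linearized ADMM converges on problem (1) when $\lambda_{\min}(FF^\top)>0$. Their sufficient penalty is proportional to $1/\lambda_{\min}(FF^\top)$ and is too large in practice, so they select the penalty by a line search. The adaptive method is much faster in their experiments, but its proved rate is that of the fixed-penalty method. Moreover, the rank assumption fails when $F$ is the incidence matrix of a graph with a cycle.

This raises a basic question: how much can penalty adaptation alone improve the worst-case complexity of ADMM? The question already matters for the convex problem

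$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Fx-z=0,\qquad g(z)=\sum_{i=1}^m g_i(z_i). \tag{2}$$

Problem (2) includes linear programming, convex quadratic programming, the generalized Lasso, and the convex models used to solve problem (1).

We prove that ADMM has polynomial iteration complexity on strictly feasible instances of problem (2) when every constraint has its own adaptive penalty. Theorem 1 bounds the number of iterations by

$$O\big(m\log^2(mR/\varepsilon)\big),$$

with an absolute constant. Here $R$ is the a priori bound of Assumption 2, and the guarantee concerns a weighted average of the iterates. The ADMM updates are unchanged, and no iterate is rejected or reset. Each penalty is computed from the history of its own constraint and a shared sequence of scalar weights. To our knowledge, this is the first bound for ADMM on this class that is polynomial in $m$, $\log R$, and $\log(1/\varepsilon)$.

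Theorem 2 applies the rule to problem (1), for the four penalties tabulated in Ref. [1]. A restarted linearized ADMM reaches an approximate critical point with $O(\varepsilon^{-2})$ gradients and $\tilde O(m\varepsilon^{-2})$ iterations. The matrix enters only through $m$ and the logarithm of a bound on its norm.

These bounds count iterations in exact arithmetic. A change of penalties changes the matrix in the $x$-subproblem, and our constants are large. We make no claim about practical running time.

## 2 Related Work

With a fixed penalty, ADMM has an ergodic $O(1/k)$ rate [2]. Linear rates are known under error bounds or strong convexity, with constants that depend on those assumptions [3, 4]. Residual balancing adapts a scalar penalty and converges when the changes are summable [5]. Diagonal penalties are selected offline in Ref. [4] and are used in the OSQP solver [6]. Per-constraint rules for quadratic programs are studied in Refs. [7, 8], and Ref. [7] derives a superlinear rate estimate. We know of no global polynomial bound for these rules. For gradient descent, adaptive step sizes give a local, nearly linear rate under fourth-order growth [9].

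Polynomial bounds are classical for other methods. Proximal path-following [10] handles a general convex term together with a self-concordant barrier, and has a better dependence on $m$ for linear constraints. Our result concerns the ADMM iteration itself and allows arbitrary convex $g_i$.

For non-convex problems, the analyses in Refs. [1, 11] assume that $F$ has full row rank. Lin et al. [12] obtain $O(\varepsilon^{-2})$ complexity under a subtransversality error bound, for sufficiently large fixed penalties. Theorem 2 has no error-bound constant, but it pays a factor $\tilde O(m)$ and uses an outer loop. That loop is sequential convex programming [13].

Our rule draws on several earlier ideas. Setting a penalty to the ratio of dual error to primal error is a standard balancing principle; see, for example, Ref. [14]. Our distributions and potential are those of continuous exponential weights [15] and the entropic barrier [16], and the shrinking argument in Lemma 3 is standard in that setting. Measuring progress by coordinate rescaling is reminiscent of Chubanov's method [17]. The new ingredient is Lemma 1, which shows that ADMM steps supply the information needed to decrease this potential.

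## 3 Preliminaries

We write $f^*$ and $g_i^*$ for convex conjugates and $\varphi^\star$ for the optimal value of problem (2). Our multiplier $y$ equals $-\lambda$ in the notation of Ref. [1].

**Assumption 1** The functions $f,g_1,\dots,g_m$ are proper, closed, and convex. The $x$-subproblem in Eq. (4) below always has a minimizer.

**Assumption 2** We are given $R\ge2$ and compact intervals $I_i,J_i\subseteq[-R,R]$, with $|g_i|\le R$ on $I_i$ and $|g_i^*|\le R$ on $J_i$. Put $I=\prod_i I_i$ and $J=\prod_iJ_i$.

(a) There are $x^\star$, $z^\star=Fx^\star\in I$, and $y^\star\in J$ such that $-F^\top y^\star\in\partial f(x^\star)$ and $y^\star\in\partial g(z^\star)$.

(b) There are $x^\circ$, $z^\circ=Fx^\circ$, and $y^\circ$ such that

$$z^\circ+[-\tfrac1R,\tfrac1R]^m\subseteq I,\qquad y^\circ+[-\tfrac1R,\tfrac1R]^m\subseteq J,\qquad f(x^\circ)+f^*(-F^\top y^\circ)\le R.$$

(c) The starting point satisfies $y^0\in\partial g(z^0)$ and $\|z^0\|_\infty,\|y^0\|_\infty\le R$.

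Condition (b) quantifies strict primal and dual feasibility. Equality constraints can be included in $f$. The algorithm does not need the points in (a) or (b). The inclusion in (c) holds after one ADMM iteration from any point.

We measure accuracy with

$$g^J(u)=\max_{\omega\in J}\ \langle u,\omega\rangle-g^*(\omega).$$

Since $y^\star\in J$, we have $f(x)+g^J(Fx)\ge\varphi^\star$ for all $x$. If each $g_i$ is Lipschitz and $J_i=\operatorname{dom}g_i^*$, then $g^J=g$. For inequality constraints, $g^J$ is an exact penalty (Section 6.2).

We use one result from probability. An affine function $h$ of a log-concave random vector has a log-concave distribution, and $(\mathbb E|h|^j)^{1/j}\le 2j\,\mathbb E|h|$ for integers $j\ge1$ [18, Theorems 5.1 and 5.22]. Hence

$$\mathbb E|h|^j/j!\le(6\,\mathbb E|h|)^j. \tag{3}$$

## 4 Constraint-Wise Adaptive ADMM

### 4.1 Algorithm

With $B^k=\operatorname{diag}(\beta_1^k,\dots,\beta_m^k)\succ0$, the classical ADMM iteration is

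$$\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_x\ f(x)+\langle y^k,Fx\rangle+\tfrac12\|Fx-z^k\|_{B^k}^2,\\
z^{k+1}&=\operatorname*{argmin}_z\ g(z)-\langle y^k,z\rangle+\tfrac12\|Fx^{k+1}-z\|_{B^k}^2,\\
y^{k+1}&=y^k+B^k(Fx^{k+1}-z^{k+1}).
\end{aligned} \tag{4}$$

Set $u^k=Fx^{k+1}$ and $v^k=y^k+B^k(u^k-z^k)$. The optimality conditions give

$$-F^\top v^k\in\partial f(x^{k+1}),\qquad y^{k+1}\in\partial g(z^{k+1}). \tag{5}$$

### 4.2 Choice of the penalty parameters

The rule stores a scalar $T_k>0$ and vectors $U^k,V^k\in\mathbb R^m$. These define independent random variables $\zeta_i\in I_i$ and $\omega_i\in J_i$, with densities proportional to

$$\exp\big(V_i^k\zeta-T_kg_i(\zeta)\big)\quad\text{and}\quad\exp\big(U_i^k\omega-T_kg_i^*(\omega)\big).$$

They serve as estimates of $z_i^\star$ and $y_i^\star$. Writing $\mathbb E_k$ for expectation, we choose

$$\beta_i^k=\frac{\mathbb E_k|y_i^k-\omega_i|}{\mathbb E_k|z_i^k-\zeta_i|}\in(0,\infty). \tag{6}$$

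The rule is deterministic. Its expectations are one-dimensional integrals, which have closed forms when $g_i$ is piecewise linear.

### 4.3 Line-search criterion

Define

$$G_k(u,v)=\mathbb E_k\big[g(\zeta)+g^*(\omega)-\langle v,\zeta\rangle-\langle u,\omega\rangle\big]+\langle u,v\rangle+\frac{2m}{T_k},$$

and put

$$W_k=G_k(z^k,y^k),\qquad W_k^+=G_k(z^{k+1},y^{k+1}),\qquad E_k=G_k(u^k,v^k).$$

The stored quantities are updated with a weight $t_k\ge0$:

$$T_{k+1}=T_k+t_k,\qquad U^{k+1}=U^k+t_ku^k,\qquad V^{k+1}=V^k+t_kv^k. \tag{7}$$

We call iteration $k$ *recorded* if $E_k\ge(W_k+W_k^+)/100$. An unrecorded iteration has $t_k=0$. A recorded iteration may use any finite weight satisfying

$$t_k\ge\eta/E_k\quad\text{and}\quad G_{k+1}(u^k,v^k)\ge0,\qquad\text{where }\eta=10^{-8}. \tag{8}$$

Lemma 2 shows that $t_k=\eta/E_k$ is always admissible. Searching for a larger weight requires no further ADMM subproblems.

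**Algorithm 1**

1. Set $T_0=1/R$ and $U^0=V^0=0$.
2. For $k=0,1,\dots$:
   - Choose $B^k$ by Eq. (6) and perform iteration (4).
   - Choose $t_k$ as above and apply Eq. (7).
   - Stop if $23m\log(4R^2T_{k+1})\le\varepsilon(T_{k+1}-T_0)$.
3. Return $\bar x=\sum_kt_kx^{k+1}/\sum_kt_k$.

### 4.4 Convergence analysis

Assumptions 1 and 2 hold throughout this subsection. Consider the convex set

$$\Omega=\{\xi=(\zeta,s,\omega,s')\in\mathbb R^{4m}:\ \zeta\in I,\ \omega\in J,\ s_i\ge g_i(\zeta_i),\ s_i'\ge g_i^*(\omega_i)\ \text{for all } i\}$$

and the affine functions

$$q_{u,v}(\xi)=\sum_i(s_i+s_i')-\langle v,\zeta\rangle-\langle u,\omega\rangle+\langle u,v\rangle.$$

Let $q_k=q_{u^k,v^k}$ and $Q_k=T_0q_{0,0}+\sum_{j<k}t_jq_j$. Our potential function is

$$\Phi_k=\log\int_\Omega\exp(-Q_k(\xi))\,d\xi.$$

The probability density $\exp(-Q_k-\Phi_k)$ on $\Omega$ is log-concave, and its $(\zeta,\omega)$-marginal is the distribution of Section 4.2. We also denote its expectation by $\mathbb E_k$. Each slack $s_i-g_i(\zeta_i)$ or $s_i'-g_i^*(\omega_i)$ has mean $1/T_k$, so $G_k(u,v)=\mathbb E_kq_{u,v}$.

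The first lemma describes one ADMM step under rule (6).

**Lemma 1** For every $k$, we have $W_k,W_k^+\ge2m/T_k$, $E_k\ge0$, and

$$\mathbb E_k|q_k|\le7(W_k+W_k^+)+4E_k, \tag{9}$$

$$W_k^+\le\tfrac12(W_k+E_k)+3mR^2. \tag{10}$$

If iteration $k$ is unrecorded, then also

$$W_{k+1}\le\tfrac12W_k+17E_k+2E_{k+1}. \tag{11}$$

Every recorded iteration decreases the potential by a constant.

**Lemma 2** If iteration $k$ is recorded, then $t_k=\eta/E_k$ satisfies criterion (8). Every admissible weight gives

$$\Phi_{k+1}\le\Phi_k-\eta/2,\qquad W_{k+1}\le12\exp(\Phi_k-\Phi_{k+1})\,W_k^+.$$

The potential can decrease substantially only if $T_k$ grows exponentially.

**Lemma 3** Let $\Lambda_k=\log(4R^2T_k)$ and $K_k=150m\Lambda_k$. Then

$$\Phi_0-\Phi_k\le12m\Lambda_k,\qquad \inf_\Omega Q_k\ge-22m\Lambda_k,\qquad W_k^+\le3K_k^2\max\{W_k,20mR^2\}.$$

Finally, Formula (11) forces $W_k$ to change geometrically between recorded iterations, which limits the number of unrecorded ones. This leads to the main result.

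**Theorem 1** Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$, Algorithm 1 stops after at most $Cm\log^2(mR/\varepsilon)$ iterations, where $C$ is an absolute constant. Its output satisfies

$$f(\bar x)+g^J(F\bar x)-\varphi^\star\le\varepsilon.$$

If $f$ is also $\delta$-strongly convex, then one of the computed iterates satisfies $\delta\|x^{k+1}-x^\star\|^2\le\varepsilon$.

## 5 Constraint-Wise Adaptive Linearized ADMM

We now return to problem (1), whose objective we denote by $\psi$.

**Assumption 3** The gradient of $l$ is $L$-Lipschitz, with $L>0$. The regularizer is $r=\gamma\|\cdot\|_1-r_2$, where $\gamma>0$ and $r_2$ is finite and convex. A finite bound $\Delta\ge\psi(x_0)-\inf\psi$ is known.

The capped-$\ell_1$, SCAD, MCP, and log-sum penalties have this form, with $\gamma$ equal to the slope at the origin. We do not assume that $l$ is convex or coercive, and $F$ is arbitrary.

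### 5.1 Algorithm

Given $\varepsilon>0$, put

$$\varepsilon'=\min\Big\{1,\frac{\varepsilon^2}{32L}\Big\},\qquad S=1+\frac{11L\Delta}{\varepsilon^2},\qquad D=\|x_0\|+S\Big(\sqrt{2\Delta/L}+\frac{\varepsilon}{L}\Big),$$

$$R_0=1+\|F\|D,\qquad R=\max\{2,\ R_0,\ \gamma R_0,\ 1/\gamma,\ m\gamma^2\|F\|^2/L\}.$$

**Algorithm 2** For $j=0,1,\dots$:

1. Choose $p_j\in\partial r_2(Fx_j)$ and define
$$f_j(x)=\langle\nabla l(x_j)-F^\top p_j,\,x-x_j\rangle+\tfrac L2\|x-x_j\|^2.$$
2. Run Algorithm 1 with $f=f_j$, $g=\gamma\|\cdot\|_1$, $I_i=[-R_0,R_0]$, $J_i=[-\gamma,\gamma]$, $z^0=y^0=0$, and accuracy $\varepsilon'$. Call its output $x_{j+1}$.
3. If $\|x_{j+1}-x_j\|\le3\varepsilon/(4L)$, return $\hat x=x_j$.

The $z$-update is soft thresholding. The $x$-update is the linearized step of Ref. [1] with a diagonal penalty, and with $l$ and $r_2$ linearized at $x_j$ throughout the stage:

$$x^{k+1}=(L\,\mathrm{Id}+F^\top B^kF)^{-1}\big[Lx_j-\nabla l(x_j)+F^\top(p_j-y^k+B^kz^k)\big].$$

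### 5.2 Convergence analysis

**Theorem 2** Under Assumption 3, Algorithm 2 uses at most $S$ gradients of $l$ and at most $CSm\log^2(mR/\varepsilon')$ ADMM iterations. There exist $\tilde x$, $p'\in\partial(\gamma\|\cdot\|_1)(F\tilde x)$, and $p\in\partial r_2(F\hat x)$ such that

$$\|\tilde x-\hat x\|\le\varepsilon/L,\qquad\|\nabla l(\hat x)+F^\top(p'-p)\|\le\varepsilon.$$

At $\varepsilon=0$, these two conditions are the definition of a critical point in Ref. [1].

## 6 Examples

### 6.1 Generalized Lasso

Let $g=\gamma\|\cdot\|_1$, let $f$ be bounded below, and suppose that Assumption 1 holds and a minimizer exists. Take $J_i=[-\gamma,\gamma]$, $y^\circ=0$, and any $x^\circ\in\operatorname{dom}f$. Assumption 2 then holds for sufficiently large $I_i$ and $R$. Theorem 1 bounds the true objective gap for every $F$, including the incidence matrix of any graph.

### 6.2 Linear and quadratic programming

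Minimize a convex quadratic or linear function $f$ subject to $Fx\le b$, and assume strict primal and dual feasibility. Let $g_i$ be the indicator of $(-\infty,b_i]$. Take $I_i=[-R_0,b_i]$ and $J_i=[0,R_0]$, with $R_0\ge\|y^\star\|_\infty+1$ sufficiently large. Then $g^J(u)=R_0\|(u-b)_+\|_1$. Since $f(\bar x)+\langle y^\star,F\bar x-b\rangle\ge\varphi^\star$, Theorem 1 gives

$$f(\bar x)\le\varphi^\star+\varepsilon,\qquad\|(F\bar x-b)_+\|_1\le\varepsilon.$$

For rational data, the standard size bounds for solutions of linear inequalities allow $\log R$ to be polynomial in the input length. The iteration count is then polynomial in that length and in $\log(1/\varepsilon)$.

### 6.3 Penalties with a fixed lower bound

The rule in Ref. [1] keeps the penalty above a fixed $\beta_{\min}>0$. No rule with this property gives a bound like that of Theorem 1 for iteration (4).

Take $d=m=1$, $F=1$, $g=|\cdot|$, and $f(x)=-(1+2\varepsilon)x$ with domain $[0,1]$. Start from $(z^0,y^0)=(0,1)$. Assumption 2 holds with $R=3$, $I=[-2,2]$, $J=[-1,1]$, and $x^\circ=y^\circ=0$. The iteration gives

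$$y^k=1,\qquad x^{k+1}=z^{k+1}=\min\{1,\ z^k+2\varepsilon/\beta^k\}.$$

An $\varepsilon$-optimal point satisfies $x\ge1/2$. Reaching one takes at least $\beta_{\min}/(4\varepsilon)$ iterations, with or without averaging.

## 7 Conclusion

On strictly feasible convex problems with a separable regularizer and a known size bound, the choice of penalties alone gives ADMM polynomial iteration complexity. Used inside a standard outer loop, the same rule removes the dependence on the rank and conditioning of $F$ for common non-convex penalties. It remains open whether the factor $m$ can be reduced to $\sqrt m$, and whether the last iterate has a comparable guarantee.

## Appendix

### A.1 Proof of Lemma 1

Fix $k$ and a coordinate $i$, and omit both indices. Write $(z,y)$, $(u,v)$, and $(z^+,y^+)$ for the three pairs in this iteration. Let $w,e,w^+$ be the contributions of this coordinate to $W_k,E_k,W_k^+$. Its contribution to $G_k$ at a general pair $(u',v')$ is

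$$(u'-\mathbb E\zeta)(v'-\mathbb E\omega)+c,\qquad c=\mathbb Eg(\zeta)+\mathbb Eg^*(\omega)+\frac2T-\mathbb E\zeta\,\mathbb E\omega. \tag{12}$$

Since $T\ge1/R$, we have $c\le4R+R^2\le3R^2$.

**Normalization.** Define

$$a=\mathbb E|\zeta-z|,\quad b=\mathbb E|\omega-y|,\quad\sigma=\frac{\mathbb E\zeta-z}{a},\quad\sigma'=\frac{\mathbb E\omega-y}{b},$$

$$\mu=\frac{\sigma+\sigma'}2,\qquad\kappa=\frac{1+\sigma\sigma'}2\in[0,1].$$

The four products $(1\pm\sigma)(1\pm\sigma')$ are non-negative. Hence $|\mu|\le\kappa$ and $|\sigma-\sigma'|/2\le1-\kappa$.

Because $\beta=b/a$, iteration (4) can be written as

$$u=z+a\tau,\quad v=y+b\tau,\quad z^+=z+a\tau_1,\quad y^+=y+b\tau_2,\quad\tau_1+\tau_2=\tau.$$

Monotonicity of $\partial g$ gives $\tau_1\tau_2\ge0$. By Eq. (12),

$$w=ab\sigma\sigma'+c,\qquad e=w+ab(\tau^2-2\mu\tau),\qquad w^+=ab(\tau_1-\sigma)(\tau_2-\sigma')+c. \tag{13}$$

**Lower bounds.** Introduce the non-negative functions

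$$D(\zeta)=g(\zeta)-g(z)-y(\zeta-z),\qquad D_*(\omega)=g^*(\omega)-g^*(y)-z(\omega-y),$$

and define $D^+,D_*^+$ in the same way at $(z^+,y^+)$. Since $g(z)+g^*(y)=zy$, we have $w=2/T+\mathbb E(D+D_*)$, and likewise for $w^+$. Thus $w,w^+\ge2/T$.

Non-negativity and the Fenchel–Young inequality give

$$D(\zeta)+D_*(\omega)\ge\max\{0,(\zeta-z)(\omega-y)\}.$$

By independence, the right-hand side has mean $(ab+ab\sigma\sigma')/2$. Together with Eq. (13), this yields

$$w\ge\kappa ab,\qquad c\ge(1-\kappa)ab,\qquad ab\le w+c. \tag{14}$$

In particular, $ab\mu^2\le ab\kappa^2\le\kappa w$. Therefore

$$e=w-ab\mu^2+ab(\tau-\mu)^2\ge(1-\kappa)w+ab(\tau-\mu)^2\ge0. \tag{15}$$

**Proof of Formula (9).** The subgradient inequalities at $z$ and $z^+$ imply

$$D(\zeta)\ge(y^+-y)(\zeta-z^+),\qquad D^+(\zeta)\ge-(y^+-y)(\zeta-z).$$

Both functions are non-negative, so

$$D(\zeta)+D^+(\zeta)\ge|y^+-y|\,|\zeta-z|-(y^+-y)(z^+-z).$$

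Apply the same argument to $g^*$, add, and take expectations. This gives

$$w+w^+\ge ab(|\tau|-2\tau_1\tau_2)\ge ab(|\tau|-\tau^2/2).$$

By Formula (15), $ab\tau^2\le2ab(\tau-\mu)^2+2ab\mu^2\le2e+2w$. Hence $ab|\tau|\le2w+w^++e$.

In this coordinate,

$$q_{u,v}=q_{z,y}-b\tau(\zeta-z)-a\tau(\omega-y)+ab\tau^2,$$

and $q_{z,y}\ge D+D_*\ge0$ on $\Omega$. Consequently,

$$\mathbb E|q_{u,v}|\le w+2ab|\tau|+ab\tau^2\le7w+2w^++4e.$$

Summing over coordinates proves Formula (9).

**Proof of Formula (10).** Insert $(\tau_1-\sigma)(\tau_2-\sigma')\le(\tau/2-\mu)^2$ into Eq. (13). Since $\mu^2-\sigma\sigma'=(\sigma-\sigma')^2/4$, we obtain

$$w^+\le\frac{w+e}2+ab(\mu^2-\sigma\sigma')\le\frac{w+e}2+(1-\kappa)^2ab. \tag{16}$$

By Formula (14), the last term is at most $c\le3R^2$. Summation proves Formula (10).

**Proof of Formula (11).** The distribution is unchanged at iteration $k+1$, so $W_{k+1}=W_k^+$. Let $e^+\ge0$ be this coordinate's contribution to $E_{k+1}$. There are three cases.

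- If $\kappa\ge1/4$, Formulas (14) and (15) give $(1-\kappa)^2ab\le4(1-\kappa)w\le4e$.
- If $\kappa<1/4$ and $|\tau|>1/2$, then $|\tau-\mu|>1/4$. Formula (15) gives $ab\le16e$.
- If $\kappa<1/4$ and $|\tau|\le1/2$, then $\sigma\sigma'<-1/2$. Thus $\sigma,\sigma'$ have opposite signs and absolute values above $1/2$. Since $|\tau_1|,|\tau_2|\le1/2$, we get $(\sigma-\tau_1)(\sigma'-\tau_2)<0$. The value of $\kappa$ at iteration $k+1$ is therefore below $1/2$. Formula (15) at that iteration gives $w^+\le2e^+$.

Using Formula (16) in the first two cases, we always have $w^+\le w/2+17e+2e^+$. Summation completes the proof. ∎

### A.2 Proof of Lemma 2

At a recorded iteration, Lemma 1 gives $E_k>0$ and $\mathbb E_k|q_k|\le800E_k$. Let $t=\eta/E_k$ and $\rho=4800\eta$. By Formula (3), $\mathbb E_k|tq_k|^j/j!\le\rho^j$. Since $\rho<10^{-4}$ and $\rho^2=0.2304\eta$, expanding the exponential gives

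$$\mathbb E_k\exp(-tq_k)\le1-\eta+\sum_{j\ge2}\rho^j\le1-\eta/2,$$

$$\mathbb E_k[tq_k\exp(-tq_k)]\ge\eta-\sum_{j\ge2}j\rho^j>0.$$

The second inequality shows that $t$ satisfies criterion (8).

The function $t'\mapsto\log\mathbb E_k\exp(-t'q_k)$ is finite and convex on $[0,\infty)$. At $t_k$, its value is $\Phi_{k+1}-\Phi_k$ and its derivative is $-G_{k+1}(u^k,v^k)\le0$. It is therefore non-increasing on $[0,t_k]$. As $t\le t_k$, we conclude that $\Phi_{k+1}-\Phi_k\le-\eta/2$.

Next, let $h=q_{z^{k+1},y^{k+1}}$, which is non-negative on $\Omega$ and has $\mathbb E_kh=W_k^+$. Formula (3) gives $\mathbb E_k\exp(h/(12W_k^+))\le2$. Changing measure and applying Jensen's inequality, we get

$$\log2\ge\mathbb E_{k+1}\Big[\frac{h}{12W_k^+}+t_kq_k+\Phi_{k+1}-\Phi_k\Big]\ge\frac{W_{k+1}}{12W_k^+}-(\Phi_k-\Phi_{k+1}).$$

The second claim follows from $\log2+s\le\exp(s)$. ∎

### A.3 Proof of Lemma 3

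We omit the index $k$ from $T,Q,\Lambda,K$. Note that $\Lambda\ge\log(4R)>2$. Direct integration gives

$$\Phi_k\le\Phi_0\le2m\big(1+\log(2R^2)\big)\le4m\Lambda.$$

**Two reference points.** Let $\xi^\star\in\Omega$ have coordinates $(z_i^\star,g_i(z_i^\star),y_i^\star,g_i^*(y_i^\star))$. By Eq. (5) and monotonicity of $\partial f$,

$$q_j(\xi^\star)=\langle u^j-z^\star,v^j-y^\star\rangle\le0. \tag{17}$$

Hence $Q(\xi^\star)\le T_0q_{0,0}(\xi^\star)\le2m$.

Let $P\subseteq\Omega$ be the box defined by $\|\zeta-z^\circ\|_\infty\le1/R$, $\|\omega-y^\circ\|_\infty\le1/R$, and $s_i,s_i'\in[R,R+2]$. Its volume is at least $R^{-2m}$. Denote its center by $\xi^\circ$. Equation (5) and the definition of $f^*$ give

$$\langle v^j,u^j-z^\circ\rangle-\langle u^j,y^\circ\rangle\le f(x^\circ)-f(x^{j+1})-\langle u^j,y^\circ\rangle\le f(x^\circ)+f^*(-F^\top y^\circ)\le R.$$

Thus $Q(\xi^\circ)\le T(2m(R+1)+R)\le4mRT$.

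**The first two bounds.** Fix $\xi\in\Omega$ and put $\alpha=1/(2RT)\le1/2$. Restrict the integral defining $\Phi_k$ to $(1-\alpha)\xi+\alpha P\subseteq\Omega$. Since $Q$ is affine, Jensen's inequality yields

$$\Phi_k\ge-(1-\alpha)Q(\xi)-2m-4m\log(2RT)-2m\log R\ge-(1-\alpha)Q(\xi)-7m\Lambda.$$

At $\xi=\xi^\star$, this gives $\Phi_k\ge-8m\Lambda$, so $\Phi_0-\Phi_k\le12m\Lambda$. For general $\xi$, it gives $(1-\alpha)Q(\xi)\ge-11m\Lambda$, so $Q(\xi)\ge-22m\Lambda$.

**The third bound.** Now put $\alpha=1/(50m\Lambda)$. The map $\xi\mapsto(1-\alpha)\xi+\alpha\xi^\star$ sends $\Omega$ into itself, has Jacobian $(1-\alpha)^{4m}$, and increases $Q$ by at most $23m\Lambda\alpha$. Moreover,

$$(1-\alpha)^{4m}\exp(-23m\Lambda\alpha)\ge1-\alpha(4m+23m\Lambda)\ge\tfrac12.$$

For every affine $h$, a change of variables therefore gives

$$\mathbb E_k|h|\ge\tfrac12\mathbb E_k|(1-\alpha)h+\alpha h(\xi^\star)|\ge\tfrac12\big(\alpha|h(\xi^\star)|-\mathbb E_k|h|\big).$$

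Thus $|h(\xi^\star)|\le K\,\mathbb E_k|h|$. In the notation of Section A.1, this implies $|z_i-z_i^\star|\le Ka_i$ and $|y_i-y_i^\star|\le Kb_i$.

Expand Formula (17) at $j=k$ and use $(z_i-z_i^\star)(y_i-y_i^\star)\ge0$. We obtain

$$\sum_ia_ib_i\tau_i^2\le2K\sum_ia_ib_i|\tau_i|,$$

where $\tau_i$ now denotes the value of $\tau$ in coordinate $i$. By the Cauchy–Schwarz inequality, $\sum_ia_ib_i\tau_i^2\le4K^2\sum_ia_ib_i$.

In each coordinate, Eq. (13) gives $w^+\le w+ab(|\tau|+\tau^2/4)\le w+ab(1+\tau^2/2)$. Summing and using Formula (14), we conclude that

$$W_k^+\le W_k+(1+2K^2)(W_k+3mR^2)\le3K^2\max\{W_k,20mR^2\}.\qquad∎$$

### A.4 Proof of Theorem 1

**Accuracy.** Suppose that the algorithm stops after $n$ iterations. For $\omega\in J$, let $\xi$ have coordinates $(z_i^\star,g_i(z_i^\star),\omega_i,g_i^*(\omega_i))$. By Eq. (5),

$$-q_k(\xi)\ge f(x^{k+1})+\langle Fx^{k+1},\omega\rangle-g^*(\omega)-\varphi^\star.$$

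Lemma 3 and the stopping rule give

$$-\sum_{k<n}t_kq_k(\xi)=T_0q_{0,0}(\xi)-Q_n(\xi)\le2m+22m\Lambda_n\le\varepsilon\sum_{k<n}t_k.$$

Convexity of $f$ and maximization over $\omega\in J$ prove the accuracy bound. If $f$ is $\delta$-strongly convex, then $-q_k(\xi^\star)\ge\delta\|x^{k+1}-x^\star\|^2$. Taking $\omega=y^\star$ proves the claim about the iterates.

**Number of iterations.** Put $\bar T=(100mR/\varepsilon)^2$. If $T\ge\bar T$, then

$$23m\log(4R^2T)\le46mR\sqrt T\le\varepsilon T/2\le\varepsilon(T-T_0),$$

so the algorithm stops. It suffices to bound any $N$ with $T_N<\bar T$. Set

$$\Lambda=\log(4R^2\bar T),\qquad K=150m\Lambda,\qquad M=20mR^2,\qquad Y_k=\max\{W_k,M\}.$$

Equation (12) gives $W_0\le7mR^2$, so $Y_0=M$. We divide the iterations $k<N$ into three classes.

*Recorded iterations.* By Lemmas 2 and 3, their number $n_1$ is at most $24m\Lambda/\eta$. Each satisfies

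$$Y_{k+1}\le36K^2\exp(\Phi_k-\Phi_{k+1})\,Y_k.$$

*Unrecorded iterations with $W_k\ge2M$.* At every unrecorded iteration, $E_k<(W_k+W_{k+1})/100$. Formula (10) then gives

$$W_{k+1}\le\frac{0.505W_k+3mR^2}{0.995}\le0.7\,Y_k. \tag{18}$$

Hence $Y_{k+1}\le Y_k$, and $Y_{k+1}\le0.7Y_k$ if $W_k\ge2M$. Since $Y_N\ge Y_0$, the size $n_2$ of this class satisfies

$$n_2\log(10/7)\le n_1\log(36K^2)+12m\Lambda.$$

*Unrecorded iterations with $W_k<2M$.* By Formula (18), these form a final segment of each maximal run of unrecorded iterations. There are at most $n_1+1$ such segments.

If $k$ and $k+1$ lie in one segment, Formula (11) gives

$$0.81W_{k+1}\le0.67W_k+0.02W_{k+2}.$$

Consequently, $W_{k+1}>0.9W_k$ implies $W_{k+2}\ge3W_{k+1}$. Along the segment, the ratios $W_{k+1}/W_k$ are therefore at most $0.9$ until the first exception, and at least $3$ after it. Throughout the segment, $2m/\bar T\le W_k<2M$. The ratio of these two bounds is $5\exp(\Lambda)$, so the segment has length $O(\Lambda)$.

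Adding the three classes gives $N=O(m\Lambda(\Lambda+\log K))$. Both $\Lambda$ and $\log K$ are $O(\log(mR/\varepsilon))$, which completes the proof. ∎

### A.5 Proof of Theorem 2

Let $M_j(x)=f_j(x)+\gamma\|Fx\|_1$, and let $\tilde x_j$ be its minimizer. Smoothness of $l$, convexity of $r_2$, and strong convexity of $M_j$ give, for all $x$,

$$\psi(x)-\psi(x_j)\le M_j(x)-M_j(x_j),\qquad M_j(x)-M_j(\tilde x_j)\ge\tfrac L2\|x-\tilde x_j\|^2. \tag{19}$$

Suppose that stage $j$ achieves accuracy $\varepsilon'$. Then $\|x_{j+1}-\tilde x_j\|\le\varepsilon/(4L)$. If the stage does not stop, then $\|\tilde x_j-x_j\|>\varepsilon/(2L)$, and Formula (19) gives

$$\psi(x_{j+1})\le\psi(x_j)-\frac{\varepsilon^2}{8L}+\varepsilon'\le\psi(x_j)-\frac{3\varepsilon^2}{32L}. \tag{20}$$

We verify Assumption 2 by induction on the stage. Suppose that it holds before stage $j$, so that Theorem 1 applies to the earlier stages. Formula (20) gives $j\le S-1$ and $\psi(x_i)\le\psi(x_0)$ for $i\le j$. Formula (19) then gives $\|\tilde x_i-x_i\|\le\sqrt{2\Delta/L}$ for $i\le j$. Adding the displacements yields $\|\tilde x_j\|\le D$, so $\|F\tilde x_j\|_\infty\le R_0-1$.

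Optimality of $\tilde x_j$ provides $y^\star\in\partial(\gamma\|\cdot\|_1)(F\tilde x_j)\subseteq J$ with

$$\nabla l(x_j)+F^\top(y^\star-p_j)+L(\tilde x_j-x_j)=0. \tag{21}$$

This is condition (a). For condition (b), take $x^\circ=\tilde x_j$ and $y^\circ=0$. The required margins hold because $1/R\le\min\{1,\gamma\}$, and

$$f_j(\tilde x_j)+f_j^*(0)=\frac{\|F^\top y^\star\|^2}{2L}\le R.$$

Condition (c), the bounds on the intervals, and Assumption 1 are immediate. This completes the induction.

By Formula (20), there are at most $S$ stages. Each uses one gradient and, by Theorem 1, at most $Cm\log^2(mR/\varepsilon')$ iterations. At the final stage, $\|\tilde x_j-x_j\|\le\varepsilon/L$. Equation (21) gives the conclusion with $\tilde x=\tilde x_j$, $p'=y^\star$, and $p=p_j$. ∎

## References

[1] L. Qiao, B. Zhang, X. Lu, and J. Su, Adaptive linearized alternating direction method of multipliers for non-convex compositely regularized optimization problems, *Tsinghua Science and Technology*, vol. 22, no. 3, pp. 328–341, 2017.

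[2] B. He and X. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM Journal on Numerical Analysis*, vol. 50, no. 2, pp. 700–709, 2012.

[3] M. Hong and Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, *Mathematical Programming*, vol. 162, pp. 165–199, 2017.

[4] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, *IEEE Transactions on Automatic Control*, vol. 62, no. 2, pp. 532–544, 2017.

[5] B. He, H. Yang, and S. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, *Journal of Optimization Theory and Applications*, vol. 106, pp. 337–356, 2000.

[6] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd, OSQP: An operator splitting solver for quadratic programs, *Mathematical Programming Computation*, vol. 12, pp. 637–672, 2020.

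[7] A. Zaupa and M. Johansson, An adaptive multi-parameter ADMM algorithm for embedded MPC, arXiv:2609.12992, 2026.

[8] Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation, arXiv:2612.18827, 2026.

[9] D. Davis, D. Drusvyatskiy, and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791, 2024.

[10] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, An inexact proximal path-following algorithm for constrained convex minimization, *SIAM Journal on Optimization*, vol. 24, no. 4, pp. 1718–1745, 2014.

[11] G. Li and T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, *SIAM Journal on Optimization*, vol. 25, no. 4, pp. 2434–2460, 2015.

[12] H. Lin, J. Yang, S. Chen, and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, 2026.

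[13] Z. Lu, Sequential convex programming methods for a class of structured nonlinear programming, arXiv:1210.3039, 2012.

[14] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy, Practical large-scale linear programming using primal-dual hybrid gradient, in *Proceedings of NeurIPS*, 2021.

[15] E. Hazan, A. Agarwal, and S. Kale, Logarithmic regret algorithms for online convex optimization, *Machine Learning*, vol. 69, pp. 169–192, 2007.

[16] S. Bubeck and R. Eldan, The entropic barrier: A simple and optimal universal self-concordant barrier, in *Proceedings of COLT*, 2015.

[17] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming*, vol. 153, pp. 687–713, 2015.

[18] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.
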